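# SHARP CONDITIONS FOR TOTAL BALANCEDNESS IN CONTROLLED PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dubey and Shapley showed that a mathematical program with player-controlled constraints defines a totally balanced game if its objective is a sum of a concave homogeneous function and a concave function separable among the players, the constraints being restricted in a similar way. We replace the hypothesis on the objective by an inequality that requires neither separability nor concavity. For a continuous objective vanishing at the origin, this inequality is necessary and sufficient for total balancedness under all admissible constraints (further players and variables being allowed), provided that the objective is nondecreasing or the equality constraints have zero right-hand sides. A stronger inequality is exact without this proviso when linear terms may be added to the objective. If no variable has an owner, the first condition says precisely that the positive part of the objective is quasi-concave with nondecreasing returns to scale. If every variable has an owner, we determine the ownership patterns under which it is enough that the objective be concave and that variables with no common owner be complements. When no variable is shared, these are the patterns in which at most two players own more than one variable.

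## 1. Introduction

We ask in this paper which functions can be placed in a *controlled programming problem* (CPP) without endangering the core. In a CPP, as defined by Dubey and Shapley [4], the right-hand side of a constraint is a resource held by one player. A coalition optimizes with the resources of its members, and the optimal value is its worth. A player *owns* a variable if that variable must vanish in his absence. The main theorem of [4] asserts that the game is totally balanced when the program is convex and each of its functions is a homogeneous part plus a part separable among the owners. An example there shows that convexity alone will not do, but the true boundary is left undetermined.

We locate this boundary in Sec. 4, after two preparatory sections. The old hypotheses are replaced by conditions called $\mathcal A$-concavity and weak $\mathcal A$-concavity, where $\mathcal A$ is the pattern of ownership (Theorem 1). The weak condition admits nonconcave objectives, and applies when the objective is nondecreasing or no equality constraint has a positive right-hand side. Among continuous functions vanishing at the origin, neither condition can be relaxed (Theorem 2). If the weak one fails, the function is the objective of a linearly constrained CPP with empty core. If the strong one fails, the same is true after a linear term is added. These counterexamples use additional players and variables. Sec. 5 collects some remarks, including one on a case that remains open.

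The next two sections make the conditions explicit. Sec. 6 expresses the weak condition through prices when the objective is continuous and quasi-concave (Theorem 3). It also shows that for continuous functions of unowned variables, quasi-concavity and nondecreasing returns, wherever the function is positive, are necessary as well as sufficient (Theorem 4). Sec. 7 treats concave objectives in which every variable is owned and variables with no common owner are complements. Whether this guarantees a core turns out to depend on the ownership pattern, and we give the exact answer, which involves four forbidden subgraphs (Theorem 5). Two applications are described in Sec. 8.

Several earlier results are close to ours. The sufficiency of $\mathcal A$-concavity merely isolates the inequality used in the proof in [4], and Kalai and Zemel [6] work with a hypothesis of the same kind; we claim no novelty for that step. Sharkey [12] obtained a core from quasi-convex, subhomogeneous costs, and the sufficiency half of Theorem 4 is the counterpart of his result in our model. The prices in Theorem 3 are related to the supportable costs of Sharkey and Telser [13]. Topkis [14] derived convex games from supermodular objectives on lattices. More recently, Martínez-Antón and Puerto [8] have extended Owen's duality argument [10] to conic programs. Du, Fang, Liu, Lu and Wu [3] have characterized the core of a given nonlinear packing game whose objective is bounded above by its linear interpolant at the unit vectors.

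Our results differ from these in three respects:

1. They are necessary and sufficient conditions on the objective, uniformly over the constraints.
2. They allow increasing returns to be combined with diminishing returns in owned variables.
3. The complementarity theorem needs neither a lattice of feasible points nor a supermodular objective.

## 2. Notation

Throughout, $P$ is a finite set of players and $N$ a finite set indexing the variables. Unit vectors are written $e_k$, and $\mathbf 1$ is a vector of ones. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinatewise. We put $s^+=\max(s,0)$ and $t(S)=\sum_{i\in S}t_i$. Inclusion $\subset$ is not strict, and linear functions have no constant term.

An *ownership pattern* is a family $\mathcal A=(A_i)_{i\in P}$ of subsets of $N$. The sets may overlap and need not cover $N$. For $x\in\mathbb R^N_+$ let

$$\sigma(x)=\{i\in P: x_k>0\text{ for some }k\in A_i\}.$$

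These are the players whose consent $x$ requires.

## 3. Balanced Games

A *game* is a function $v:2^P\to\mathbb R$ with $v(\emptyset)=0$. Its *core* consists of the $u\in\mathbb R^P$ with $u(P)=v(P)$ and $u(S)\ge v(S)$ for all $S$. The game is *totally balanced* if its restriction to the subsets of each nonempty $Q\subset P$ has a nonempty core. Since extreme balancing weights are rational, the theorem of [1, 11] may be put as follows.

**Theorem A** (Bondareva–Shapley). *The core is nonempty if and only if $\sum_{\ell}v(S_\ell)\le m\,v(P)$ for every integer $m\ge1$ and every list of coalitions $S_1,\dots,S_r$ containing each player exactly $m$ times.*

If $v\ge0$, core vectors are nonnegative. A nonempty core then implies

$$\sum_\ell w_\ell v(S_\ell)\le v(P)\quad\text{whenever } w\ge0\text{ and }\sum_{\ell:\,i\in S_\ell}w_\ell\le1\text{ for all }i. \tag{3.1}$$

## 4. The Programming Game

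A CPP consists of an objective $f:\mathbb R^N_+\to\mathbb R$, constraint functions $g_j:\mathbb R^N_+\to\mathbb R$ and constants $a_j$ for $j\in C=C_1\cup C_2$, and a control map $\delta:C\to P\cup\{0\}$. Put $a_j(S)=a_j$ if $\delta(j)\in S$, and $a_j(S)=0$ otherwise. Define

$$\Theta(S)=\{x\in\mathbb R^N_+:\ g_j(x)\le a_j(S)\ (j\in C_1),\quad g_j(x)=a_j(S)\ (j\in C_2)\},$$

$$v(S)=\max\{f(x):x\in\Theta(S)\}.$$

The CPP *respects* $\mathcal A$ if $x\in\Theta(S)$ implies $\sigma(x)\subset S$. In [4], $A_i$ is the set of variables that player $i$'s own constraints force to zero when he withholds his resources; that pattern is always respected. The hypotheses of [4] are these.

(I) $a_j\ge0$ for all $j$.

(II) $a_j=0$ whenever $\delta(j)=0$.

(III) For each $S$, the maximum defining $v(S)$ exists.

(IV) For $j\in C_1$, $g_j=h_0+\sum_{i\in P}h_i$. Here $h_0$ is convex and positively homogeneous of degree one, and each $h_i$ is convex, vanishes at $0$, and depends only on the variables in $A_i$.

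(V) For $j\in C_2$, $g_j$ is linear.

(VI) $-f$ has the form described in (IV).

We shall replace (IV) and (VI). A *packing* is a finite list of points $y^\ell\in\mathbb R^N_+$ with weights $w_\ell\ge0$ such that

$$\sum_{\ell:\,i\in\sigma(y^\ell)}w_\ell\le1\qquad\text{for all }i\in P.$$

Call $f$ *$\mathcal A$-concave*, and $-f$ *$\mathcal A$-convex*, if $f(0)=0$ and every packing satisfies

$$\sum_\ell w_\ell f(y^\ell)\le f\Big(\sum_\ell w_\ell y^\ell\Big). \tag{4.1}$$

For an integer $m\ge1$, an *$m$-list* is a list $y^1,\dots,y^r$ in which each player belongs to at most $m$ of the sets $\sigma(y^\ell)$. We associate with it the polytopes

$$Z=\Big\{z\in\mathbb R^r_+:\ \sum_{\ell\in J}z_\ell\le1\text{ whenever }|J|\le m\Big\},\qquad K=\Big\{\sum_\ell z_\ell y^\ell:z\in Z\Big\}.$$

Each $z\in Z$ makes the list a packing. Call $f$ *weakly $\mathcal A$-concave* if $f(0)=0$ and every $m$-list satisfies

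$$\frac1m\sum_\ell f(y^\ell)\le\sup_{x\in K}f(x). \tag{4.2}$$

As $\mathbf 1/m\in Z$, an $\mathcal A$-concave function is weakly so. The new conditions are:

(IV\*) For $j\in C_1$, $g_j$ is $\mathcal A$-convex.

(VI\*) $f$ is $\mathcal A$-concave.

(VI\*\*) $f$ is weakly $\mathcal A$-concave, and either $f$ is nondecreasing or $a_j=0$ for all $j\in C_2$.

**Theorem 1.** *Let a CPP respect $\mathcal A$ and satisfy (I), (II), (III), (IV\*), (V), and one of (VI\*), (VI\*\*). Then $v$ is a totally balanced game.*

**Theorem 2.** *Let $\mathcal A$ be any pattern, and let $f$ be continuous on $\mathbb R^N_+$ with $f(0)=0$. In each case below there is a CPP, with additional players and variables, that respects $\mathcal A$, satisfies (I)–(III), has $a_j=0$ for all $j\in C_2$, and has an empty core.*

*(a) If $f$ is not weakly $\mathcal A$-concave, the constraints can be taken linear and the objective equal to $f$.*

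*(b) If $f$ is not $\mathcal A$-concave, the constraints can be taken linear and the objective equal to $f$ plus a linear function.*

*(c) If $g=-f$ is not $\mathcal A$-convex, everything can be taken linear except one inequality constraint, whose function is $g$ plus a linear function.*

**Lemma 1.** *Let a CPP respect $\mathcal A$ and satisfy (I)–(III), (IV\*) and (V). Let $S_\ell\subset Q$, $y^\ell\in\Theta(S_\ell)$ and $w_\ell\ge0$. Suppose that $w[i]=\sum_{\ell:\,i\in S_\ell}w_\ell\le1$ for each $i\in Q$, and put $\hat x=\sum_\ell w_\ell y^\ell$. Then $\hat x\in\Theta(Q)$ if all these $w[i]$ equal $1$, or if $a_j=0$ on $C_2$. In every case $\hat x\le x$ for some $x\in\Theta(Q)$.*

*Proof.* The points and weights form a packing, because $\sigma(y^\ell)\subset S_\ell$. Hence

$$g_j(\hat x)\le\sum_\ell w_\ell g_j(y^\ell)\le\sum_\ell w_\ell a_j(S_\ell),$$

with equality throughout for $j\in C_2$. The last sum is $w[\delta(j)]a_j$ if $\delta(j)\in Q$, and zero otherwise. This proves the first assertion. For the second, adjoin for each $i\in Q$ a point of $\Theta(\{i\})$ with weight $1-w[i]$, and apply the first. ∎

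*Proof of Theorem 1.* Let $S_1,\dots,S_r\subset Q$ contain each member of $Q$ exactly $m$ times. Choose $y^\ell\in\Theta(S_\ell)$ with $f(y^\ell)=v(S_\ell)$. These points form an $m$-list. Under (VI\*), Lemma 1 gives

$$\frac1m\sum_\ell v(S_\ell)\le f\Big(\frac1m\sum_\ell y^\ell\Big)\le v(Q).$$

Under (VI\*\*), apply Lemma 1 with each $z\in Z$ as the weight vector. It shows that $f\le v(Q)$ on $K$, and (4.2) again gives $\sum_\ell v(S_\ell)\le m\,v(Q)$.

Taking $Q=\emptyset$, $r=2$, $m=1$ yields $v(\emptyset)\le0$. Since $0\in\Theta(\emptyset)$, we have $v(\emptyset)=0$. Theorem A now applies to every subgame. ∎

*Proof of Theorem 2.* We attach a test problem to any $m$-list $y^1,\dots,y^r$. Appending zero vectors changes neither $K$ nor $\sum f(y^\ell)$, so we may suppose $r>m$. Introduce variables $z_1,\dots,z_r\ge0$, and one new player for each $m$-element set $J\subset\{1,\dots,r\}$. Call the enlarged player set $P'$. The constraints are

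$$
\begin{aligned}
x-\sum_\ell z_\ell y^\ell&=0&&\text{(uncontrolled)},\\
\sum_{\ell\in J}z_\ell&\le1&&\text{(controlled by }J),\\
\sum_{k\in A_i}x_k&\le B&&\text{(controlled by }i\in P),
\end{aligned}
$$

where $B>\sum_{\ell,k}y^\ell_k$. They respect $\mathcal A$. Every feasible set is compact and contains the origin, and $\Theta(\emptyset)=\{0\}$. So any continuous objective vanishing at the origin satisfies (III) and gives a nonnegative game. Moreover,

$$\Theta(P')=\Big\{\Big(\sum_\ell z_\ell y^\ell,\ z\Big):z\in Z\Big\}.$$

Let $S_\ell=\sigma(y^\ell)\cup\{J:\ell\in J\}$. Then $(y^\ell,e_\ell)\in\Theta(S_\ell)$, and no player lies in more than $m$ of the $S_\ell$. Take the objective $f(x)+L\sum_\ell z_\ell$, where $L\ge0$. We have $v(S_\ell)\ge f(y^\ell)+L$. By (3.1), a nonempty core therefore requires

$$\frac1m\sum_\ell f(y^\ell)\le\max_{z\in Z}\Big[f\Big(\sum_\ell z_\ell y^\ell\Big)-L\Big(\frac rm-\sum_\ell z_\ell\Big)\Big]. \tag{4.3}$$

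For $L=0$ this is (4.2), which proves (a).

For (b), take a packing that violates (4.1). By continuity we may lower its weights slightly to make them rational, with common denominator $m$. Repeating points, we get an $m$-list with

$$\frac1m\sum_\ell f(y^\ell)>f\Big(\frac1m\sum_\ell y^\ell\Big).$$

Averaging the constraints indexed by $J$ shows that $\sum z_\ell\le r/m$ on $Z$. Equality forces every sum of $m$ coordinates to be $1$, and hence, as $r>m$, forces $z=\mathbf 1/m$. By compactness, the right side of (4.3) tends to $f(\sum y^\ell/m)$ as $L\to\infty$. Thus (4.3) fails for large $L$.

For (c), adjoin to the problem in (b) two variables $\xi_1,\xi_2\ge0$ and the uncontrolled constraint $g(x)+\xi_1-\xi_2\le0$. Replace $f(x)$ in the objective by $\xi_1-\xi_2$. The game is unchanged. ∎

To combine the two theorems, call a CPP *admissible* for $\mathcal A$ if its players include $P$, its variables include $N$, and it respects a pattern $\mathcal A'$ with $A_i'\supset A_i$ for $i\in P$, satisfying (I)–(III), (IV\*) and (V) relative to $\mathcal A'$. Packings and $m$-lists for $\mathcal A'$ project to packings and $m$-lists for $\mathcal A$. So both concavity properties of $f$ persist in the larger problem, and we obtain:

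**Corollary 1.** *Let $f$ be continuous with $f(0)=0$.*

*(a) Every admissible CPP with objective $f$ and with $a_j=0$ on $C_2$ is totally balanced if and only if $f$ is weakly $\mathcal A$-concave. For nondecreasing $f$ the restriction on $C_2$ may be omitted.*

*(b) Every admissible CPP whose objective is $f$ plus a linear function is totally balanced if and only if $f$ is $\mathcal A$-concave.*

## 5. Discussion

**Remark 1. The earlier theorem is included.**

The function $h_0$ in (IV) is sublinear, hence $\mathcal A$-convex. In a packing, the points with $i\in\sigma(y^\ell)$ have total weight at most $1$, and $h_i$ vanishes at the others. Jensen's inequality, with the missing weight placed at the origin, shows that $h_i$ is $\mathcal A$-convex too. So (IV) implies (IV\*) and (VI) implies (VI\*). Sec. 8 gives objectives covered by Theorem 1 that violate (VI).

**Remark 2. Supporting tariffs.**

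Let $h$ be $\mathcal A$-convex and let $x$ be strictly positive. Then there are $q\in\mathbb R^N$ and $t\in\mathbb R^P_+$ such that

$$h(y)\ge q\cdot y-t(\sigma(y))\quad\text{for all }y\in\mathbb R^N_+,\qquad h(x)=q\cdot x-t(P).$$

The minorant has the form (IV), so $h$ is an upper envelope of such functions on the interior of the orthant.

To see this, take strictly positive $u\in\mathbb R^P$. Let $\varphi(y,u)$ be the infimum of $\sum w_\ell h(y^\ell)$ over finite lists with $w\ge0$, $\sum w_\ell y^\ell=y$ and $\sum_{\ell:\,i\in\sigma(y^\ell)}w_\ell\le u_i$ for all $i$. We have $\varphi(y,s\mathbf 1)=s\,h(y/s)$, and $\varphi$ is nonincreasing in $u$. Hence $\varphi$ is finite, and it is sublinear by construction. A subgradient $(q,-t)$ at $(x,\mathbf 1)$ has $t\ge0$ and satisfies $\varphi(y,u)\ge q\cdot y-t\cdot u$, with equality at $(x,\mathbf 1)$. Now let $u$ decrease to the indicator vector of $\sigma(y)$, noting that $\varphi(y,u)\le h(y)$ along the way.

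**Remark 3. Committee controls.**

As in the linear models of [2, 5], the right-hand side of an *inequality* constraint may be any nonnegative totally balanced game $a_j(\cdot)$, as long as the problem still respects $\mathcal A$. Indeed, (3.1) supplies the bound $\sum w_\ell a_j(S_\ell)\le a_j(Q)$ needed in Lemma 1. Theorem 1 therefore covers inequality constraints governed by committees with a veto player.

**Remark 4. Limits of the converse.**

Theorem 2 concerns all constraint systems at once. A particular CPP may have a core although its objective fails (4.2); any one-player problem does, which is why additional players must be allowed. Also, suppose that $f$ is not nondecreasing, that equality constraints may have positive right-hand sides, and that no linear term may be added. We have then shown only that (4.1) is sufficient and, for continuous $f$, that (4.2) is necessary.

## 6. Increasing Returns

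We now examine (4.2). For $q\in\mathbb R^N$, let

$$W(q)=\sup\{f(y):y\in\mathbb R^N_+,\ q\cdot y\le1\}.$$

The next theorem says that a quasi-concave objective need only be tested against a single budget. The value of that budget must be divisible into a rent $\lambda$ on expenditure and fees $t_i$ to the owners.

**Theorem 3.** *Let $f$ be continuous, with $f(0)=0$ and with $\{f\ge c\}$ convex for every $c>0$. Then $f$ is weakly $\mathcal A$-concave if and only if, whenever $W(q)<\infty$, there are $\lambda\ge0$ and $t\in\mathbb R^P_+$ with $\lambda+t(P)=W(q)$ and*

$$f(y)\le\lambda\,(q\cdot y)^++t(\sigma(y))\qquad\text{for all }y\in\mathbb R^N_+\text{ with }q\cdot y\le1. \tag{6.1}$$

**Lemma 2.** *For an $m$-list, $q\cdot x\le1$ holds throughout $K$ if and only if $q\cdot y^\ell\le1$ for every $\ell$ and $\sum_\ell(q\cdot y^\ell)^+\le m$.*

*Proof.* The set $Z$ contains each $e_\ell$, and also $1/m$ times any $0$–$1$ vector. This gives necessity. Conversely, under the stated conditions the vector $\beta_\ell=(q\cdot y^\ell)^+$ lies in the polytope $\{0\le\beta\le\mathbf 1,\ \sum\beta_\ell\le m\}$. Its vertices are the indicator vectors of sets with at most $m$ elements. Hence $\beta\cdot z\le1$ for all $z\in Z$. ∎

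*Proof of Theorem 3.* Suppose $f$ is weakly $\mathcal A$-concave and $W(q)<\infty$. Fix finitely many points $y^\ell$ with $q\cdot y^\ell\le1$. Consider the linear program of maximizing $\sum w_\ell f(y^\ell)$ over packing weights with $\sum w_\ell(q\cdot y^\ell)^+\le1$.

A rational feasible $w$ yields, by repetition of points, an $m$-list satisfying the conditions of Lemma 2. By (4.2), its value is at most $W(q)$. Every feasible $w$ is a limit from below of rational feasible ones, so the program has value at most $W(q)$. Duality gives $(\lambda,t)\ge0$ with $\lambda+t(P)\le W(q)$ satisfying (6.1) at the chosen points. These pairs lie in a fixed compact simplex, so one pair serves for all points. Increase $\lambda$, if necessary, to obtain $\lambda+t(P)=W(q)$.

Conversely, take an $m$-list and a number $c>\max_Kf\ge0$. The compact convex set $K$ contains $0$ and misses the closed convex set $\{f\ge c\}$. So there is a $q$ with $q\cdot x\le1$ on $K$ and $q\cdot x>1$ on $\{f\ge c\}$; take $q=0$ if the latter set is empty. Then $W(q)\le c$. By (6.1) and Lemma 2,

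$$\frac1m\sum_\ell f(y^\ell)\le\lambda+t(P)\le c.$$

Letting $c$ decrease to $\max_Kf$ proves (4.2). ∎

When there are no owners, quasi-concavity need not be assumed, for it is forced.

**Theorem 4.** *Let every $A_i$ be empty, and let $f$ be continuous with $f(0)=0$. Then $f$ is weakly $\mathcal A$-concave if and only if*

*(i) $f(sy)\ge s f(y)$ whenever $s\ge1$ and $f(y)>0$; and*

*(ii) $\{f\ge c\}$ is convex for every $c>0$.*

*Proof.* Assume (i) and (ii), and let $W(q)<\infty$. Suppose $q\cdot y\le1$ and $f(y)>0$. Then $q\cdot y>0$, since otherwise (i) would make $W(q)$ infinite. Applying (i) with $s=1/(q\cdot y)$ gives $f(y)\le W(q)\,q\cdot y$. So (6.1) holds with $\lambda=W(q)$ and $t=0$, and Theorem 3 applies.

Now assume (4.2), noting that every list is an $m$-list. To prove (i), fix $y$ and let $\phi(s)=\max\{f(s'y):0\le s'\le s\}$. Apply (4.2) to $r\ge m$ copies of a point attaining $\phi(s)$. This gives $(r/m)\phi(s)\le\phi(rs/m)$. By continuity, $\phi(s)/s$ is nondecreasing. If $f(y)>0$ and $s\ge1$, it follows that $\phi(s)\ge sf(y)>0$ and that $\phi(s')<\phi(s)$ for $s'<s$. Hence $\phi(s)=f(sy)$, proving (i).

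To prove (ii), fix $c>0$ and define

$$\gamma(y)=\sup\{\rho>0:f(y/\rho)\ge c\},\qquad\sup\emptyset=0.$$

This function is finite and positively homogeneous. By (i) and continuity, for $\rho>0$,

$$\gamma(y)\ge\rho\iff f(y/\rho)\ge c,\qquad\gamma(y)>\rho\iff f(y/\rho)>c.$$

In particular $\gamma$ is continuous.

Suppose that $f(y),f(y')\ge c$, while $f(y(s_0))<c$ at some point of the segment $y(s)=(1-s)y+sy'$. By (i), $y$ and $y'$ are linearly independent. Choose $\gamma_0$ with $\gamma(y(s_0))<\gamma_0<1$, and set

$$\alpha_1=\max_{0\le s<s_0}\frac{\gamma(y(s))-\gamma_0}{s_0-s},\qquad\alpha_2=\max_{s_0<s\le1}\frac{\gamma(y(s))-\gamma_0}{s-s_0}.$$

Both quotients are positive at the outer endpoint and tend to $-\infty$ at $s_0$. So the maxima are positive and are attained, say at $s_1<s_0<s_2$. Choose $q^1,q^2\in\mathbb R^N$ such that, for all $s$,

$$q^1\cdot y(s)=\gamma_0+\alpha_1(s_0-s),\qquad q^2\cdot y(s)=\gamma_0+\alpha_2(s-s_0).$$

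Then $\gamma(x)\le\max(q^1\cdot x,\,q^2\cdot x)$ on the cone spanned by $y$ and $y'$. The points $u^\nu=y(s_\nu)/\gamma(y(s_\nu))$, $\nu=1,2$, satisfy

$$f(u^\nu)=c,\qquad q^\nu\cdot u^\nu=1,\qquad q^1\cdot u^2<1,\qquad q^2\cdot u^1<1.$$

Form a list from $n$ copies of $u^1$ and $n$ copies of $u^2$, and take $m=2n-1$. For large $n$, both $q^1$ and $q^2$ meet the conditions of Lemma 2. Therefore $\gamma\le1$, and so $f\le c$, throughout $K$. But the left side of (4.2) is $2nc/(2n-1)>c$, a contradiction. ∎

Increasing returns of this kind can be superimposed on diminishing returns in owned variables.

**Corollary 2.** *Let $f_1,\dots,f_n$ be nonnegative and $\mathcal A$-concave. Let $\Phi$ be continuous and nondecreasing on $\mathbb R^n_+$, vanish at $0$, and satisfy (i) and (ii). Then $\Phi(f_1,\dots,f_n)$ is weakly $\mathcal A$-concave. In particular, so is $f_1^{\theta_1}\cdots f_n^{\theta_n}$ when the exponents are positive and sum to at least $1$.*

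*Proof.* Write $F=(f_1,\dots,f_n)$ and take an $m$-list. Theorem 4 gives the first inequality below, and (4.1) with monotonicity gives the second:

$$\frac1m\sum_\ell\Phi(F(y^\ell))\le\sup_{z\in Z}\Phi\Big(\sum_\ell z_\ell F(y^\ell)\Big)\le\sup_{z\in Z}\Phi\Big(F\Big(\sum_\ell z_\ell y^\ell\Big)\Big).\qquad∎$$

## 7. Complementary Activities

We turn to (4.1), assuming in this section that every variable has an owner. Let $G(\mathcal A)$ be the graph on $N$ that joins two variables when they have a common owner. For any graph $G$ on $N$, call $f$ *$G$-complementary* if

$$f(x+\alpha e_k+\beta e_{k'})+f(x)\ge f(x+\alpha e_k)+f(x+\beta e_{k'}) \tag{7.1}$$

for all $x\ge0$, all $\alpha,\beta\ge0$, and all distinct *nonadjacent* $k,k'$. Nothing is required of adjacent variables.

For $G=G(\mathcal A)$, inequality (7.1) at $x=0$ is a special case of (4.1). So is concavity. It is natural to ask when concavity and complementarity together imply (4.1).

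The following four graphs will be called *obstructions*:

- the path on four vertices;
- the cycle on four vertices;
- the disjoint union of a three-vertex path and an edge;
- three disjoint edges.

Call $\mathcal A$ *tame* if every clique of $G(\mathcal A)$ lies in a single $A_i$ and no induced subgraph of $G(\mathcal A)$ is an obstruction.

**Theorem 5.** *If every variable has an owner, the following are equivalent.*

*(a) $\mathcal A$ is tame.*

*(b) Every concave, $G(\mathcal A)$-complementary $f$ with $f(0)=0$ is $\mathcal A$-concave.*

*(c) The core is nonempty in every CPP on $P$ and $N$ that respects $\mathcal A$, satisfies (I)–(III), has linear constraints, and has a concave, $G(\mathcal A)$-complementary quadratic objective vanishing at $0$.*

*When the $A_i$ are disjoint, these statements hold if and only if at most two players own more than one variable.*

Say that two vectors $u,u'$ are *linked* in $G$ if some edge $kk'$ has $u_k>u'_k$ and $u_{k'}<u'_{k'}$.

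**Lemma 3.** *Let $G$ have no induced obstruction. Let $Y$ be a set of nonzero vectors in $\mathbb R^N_+$, any two of which are comparable or linked. Then some clique of $G$ meets the support of every member of $Y$.*

*Proof.* We first show that $G$ has an isolated vertex, or has a vertex adjacent to all others, or is the disjoint union of two cliques.

The connected case is due to Wolk [15], and runs as follows. Let $k$ have maximum degree. If $k$ is not adjacent to all other vertices, there is an induced path $k,k',k''$. Since $k'$ has no greater degree than $k$, some neighbor of $k$ other than $k'$ is not adjacent to $k'$. These four vertices induce a path or a cycle, which is excluded.

If $G$ is disconnected and has no isolated vertex, the fourth obstruction limits it to two components. The third makes each of them complete.

Now use induction on $|N|$, the case $|N|=1$ being clear.

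Suppose $k$ is isolated. If no member of $Y$ has support $\{k\}$, delete coordinate $k$. The vectors remain nonzero and pairwise comparable or linked, so induction applies. If some $u\in Y$ has support $\{k\}$, it is linked to no vector. It is then comparable to every $u'\in Y$, which forces $u'_k>0$. The clique $\{k\}$ serves.

Suppose $k$ is adjacent to all other vertices. Apply induction in $G-k$ to the members of $Y$ with $u_k=0$, and add $k$ to the resulting clique.

Suppose finally that $G$ consists of two disjoint cliques. If neither meets all the supports, then $Y$ has one member supported in the first and another supported in the second. These are neither comparable nor linked, contrary to hypothesis. ∎

**Lemma 4.** *Let $G$ be any graph on $N$ with no induced obstruction, each of whose cliques lies in some $A_i$. Then every concave, $G$-complementary $f$ with $f(0)=0$ is $\mathcal A$-concave.*

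*Proof.* We use the familiar uncrossing device for supermodular functions (compare [7]), but only on unlinked pairs. Take a packing $(w_\ell,y^\ell)$, and put $\hat x=\sum w_\ell y^\ell$. Let $\Gamma\subset\mathbb R^N_+$ be a finite product set containing $0$ and all the $y^\ell$. Consider the weightings $\mu:\Gamma\to\mathbb R_+$ that are packings and satisfy

$$\sum_u\mu(u)=\sum_\ell w_\ell,\qquad\sum_u\mu(u)u=\hat x,\qquad\sum_u\mu(u)f(u)\ge\sum_\ell w_\ell f(y^\ell).$$

They form a nonempty compact set. Choose one that maximizes $\sum_u\mu(u)(\mathbf 1\cdot u)^2$.

Suppose that two points $u,u'$ of positive weight are neither comparable nor linked. Then $d=u-u\wedge u'$ and $d'=u'-u\wedge u'$ are nonzero, and their supports are disjoint with no edge between them. Summing (7.1) over pairs of coordinates, one from each support, gives

$$f(u\vee u')+f(u\wedge u')\ge f(u)+f(u').$$

Remove a small weight $\varepsilon$ from each of $u,u'$, and add it to each of $u\vee u'$, $u\wedge u'$. The three displayed requirements on $\mu$ persist. So does the packing property, because

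$$\sigma(u\vee u')=\sigma(u)\cup\sigma(u'),\qquad\sigma(u\wedge u')\subset\sigma(u)\cap\sigma(u').$$

But the maximand rises by $2\varepsilon(\mathbf 1\cdot d)(\mathbf 1\cdot d')>0$, which is impossible.

Lemma 3 therefore applies to the nonzero points of positive weight. The clique it provides lies in some $A_i$, so $i\in\sigma(u)$ for all these points. Their total weight is consequently at most $1$. Concavity and $f(0)=0$ now give

$$f(\hat x)\ge\sum_u\mu(u)f(u)\ge\sum_\ell w_\ell f(y^\ell).\qquad∎$$

*Proof of Theorem 5.* Lemma 4 shows that (a) implies (b), and Theorem 1 shows that (b) implies (c). Suppose then that $\mathcal A$ is not tame. We construct a positive semidefinite form $h(x)=x^{\mathsf T}Hx$, with $H_{kk'}\le0$ for all distinct nonadjacent $k,k'$, and a packing such that

$$\sum_\ell w_\ell h(y^\ell)<h(\hat x),\qquad\hat x=\sum_\ell w_\ell y^\ell. \tag{7.2}$$

First, let a clique $D$ of size $n$ lie in no $A_i$; necessarily $n\ge3$. Take $h(x)=(\sum_{k\in D}x_k)^2$ and the points $e_k$, $k\in D$, each with weight $1/(n-1)$. This is a packing, and (7.2) reads $n/(n-1)<(n/(n-1))^2$.

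Second, let $D\subset N$ induce an obstruction. Color its vertices with three colors as follows:

- for the four-vertex path or cycle, use $1,2,3,1$ in order;
- for the third obstruction, use $1,2,3$ along the path and $3,1$ on the edge;
- for the fourth, use $1,2$ and $2,3$ and $3,1$ on the three edges.

In each case exactly one edge joins each pair of distinct colors. Let $E$ consist of these three edges. Let $y^1,y^2,y^3$ be the indicator vectors of the color classes, and choose a vertex $k_\nu$ of each color $\nu$. Define

$$h(x)=\frac32\sum_{\nu=1}^3x_{k_\nu}^2+2\sum_{kk'\in E}x_kx_{k'}+L\Big[\sum_{k,k'\text{ of one color}}(x_k-x_{k'})^2+\sum_{k\notin D}x_k^2\Big].$$

The only positive off-diagonal coefficients occur on edges. The bracket vanishes exactly on the span of $y^1,y^2,y^3$, and there

$$h\Big(\sum_\nu s_\nu y^\nu\Big)=(s_1+s_2+s_3)^2+\tfrac12(s_1^2+s_2^2+s_3^2),$$

which is positive definite. By compactness of the unit sphere, $h$ is positive definite on $\mathbb R^N$ for large $L$. An obstruction contains no triangle, so no player owns more than two vertices of $D$. The points $y^\nu$ with weights $1/2$ thus form a packing, and (7.2) reads $9/4<21/8$.

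In either case, consider the problem

$$\text{MAXIMIZE}\quad f(x)=2\hat x^{\mathsf T}Hx-h(x)=h(\hat x)-h(x-\hat x)$$

subject to $x\ge0$ and the constraints $\sum_{k\in A_i}x_k\le B$, controlled by the respective $i\in P$. It is of the kind described in (c), and $v\ge0$. For large $B$ we have $y^\ell\in\Theta(\sigma(y^\ell))$. Hence, by (7.2),

$$\sum_\ell w_\ell\,v(\sigma(y^\ell))\ge2h(\hat x)-\sum_\ell w_\ell h(y^\ell)>h(\hat x)\ge v(P).$$

By (3.1) the core is empty. Thus (c) implies (a).

Finally, if the $A_i$ are disjoint, $G(\mathcal A)$ is a disjoint union of the cliques $A_i$. The only obstruction that can occur is three disjoint edges, and it occurs exactly when three of the $A_i$ have more than one element. ∎

**Corollary 3.** *Suppose that every variable has an owner.*

*(a) Every concave supermodular function vanishing at $0$ is $\mathcal A$-concave, whether or not $\mathcal A$ is tame.*

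*(b) If $\mathcal A$ is tame and $H$ is symmetric, then $d\cdot x-x^{\mathsf T}Hx$ is $\mathcal A$-concave if and only if $H$ is positive semidefinite and $H_{kk'}\le0$ whenever $k$ and $k'$ have no common owner.*

*Proof.* For (a), use Lemma 4 with the edgeless graph. In (b), sufficiency is Theorem 5. For necessity, apply (4.1) to convex combinations, and to the points $e_k,e_{k'}$ with unit weights. ∎

**Remark 5. The general quadratic case is hard.**

Without tameness, deciding whether a convex quadratic form is $\mathcal A$-convex is coNP-hard, even with three players. Take three blocks of variables $\xi,\eta,\zeta\in\mathbb R^n_+$, owned by $\{2,3\}$, $\{1,3\}$ and $\{1,2\}$ respectively. Let $R$ be a rational symmetric matrix, scaled so that its eigenvalues lie in $[-1,1]$. Put

$$h=\|\xi+\eta\|^2+\|\eta+\zeta\|^2+\|\zeta+\xi\|^2+\xi^{\mathsf T}R\xi.$$

The first three terms equal $\|\xi+\eta+\zeta\|^2+\|\xi\|^2+\|\eta\|^2+\|\zeta\|^2$, so $h$ is convex.

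In testing a packing, convexity lets us replace all points with the same $\sigma$ by their weighted mean. At most four nonzero points remain, with $\sigma$ equal to $\{2,3\}$, $\{1,3\}$, $\{1,2\}$ and $\{1,2,3\}$. The excess $h(\sum w_\ell y^\ell)-\sum w_\ell h(y^\ell)$ is convex in $w$, so only the extreme packing weights need be tested. These are $0$, the unit vectors, and $(\frac12,\frac12,\frac12,0)$. The excess vanishes at all but the last, where it equals

$$-\tfrac14\big(\|\xi-\eta\|^2+\|\eta-\zeta\|^2+\|\zeta-\xi\|^2+\xi^{\mathsf T}R\xi\big).$$

Thus $h$ is $\mathcal A$-convex exactly when $\xi^{\mathsf T}R\xi\ge0$ for all $\xi\ge0$. Deciding this last property is coNP-complete [9].

## 8. Applications

**(I) Production with complementary goods.**

Let firms pool their resources under a linear technology, as in Owen's model [10]. Suppose now that each product can be sold only by the one firm that owns it, in bounded amounts, and that revenue is $d\cdot x-x^{\mathsf T}Hx$ with $H$ symmetric and positive semidefinite. Products of different firms are complements, so that $H_{kk'}\le0$ for them. A firm's own products may be substitutes.

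Pooling is expressed by giving each firm variables for the resources it supplies, bounded by constraints under its control. Theorems 1 and 5 show that the game is totally balanced, whatever the technology and the number of firms, if at most two firms have more than one product. With three firms of two products each, the core can be empty even when resources are abundant.

This objective violates (VI) as soon as $H_{kk'}<0$ for products of two different firms. Under (VI), the expression $f(se_k+se_{k'})-f(se_k)-f(se_{k'})$ would be linear in $s\ge0$, because the separable terms cancel. Here it is $-2H_{kk'}s^2$.

**(II) Joint output from two pooled activities.**

Let player $i$ own two variables $x_i$ and $x_i'$, and let

$$f(x,x')=\Big(\sum_{i\in P}\log(1+x_i)\Big)\Big(\sum_{i\in P}\log(1+x'_i)\Big).$$

Along a strictly positive ray, $f$ grows quadratically near the origin and sublinearly far from it. So it is not concave, and it does not have nondecreasing returns to scale. Neither the theorem of [4] nor the conditions of Theorem 4 cover it.

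Each factor, however, is nonnegative and $\mathcal A$-concave by Remark 1. Hence $f$ is weakly $\mathcal A$-concave by Corollary 2. Since it is also nondecreasing, every admissible CPP with this objective is totally balanced.
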